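# Optimal empirical likelihood portmanteau tests for ARMA models with unknown volatility and possibly infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-weighting gives chi-squared portmanteau tests for autoregressive moving average (ARMA) models with infinite variance, but the weights cost power. This paper determines the best local power attainable when the volatility is an unknown function of the infinite past and the innovation density is unknown. One empirical likelihood test has a chi-squared null limit under a logarithmic moment, with no mixing condition and no smoothness of the volatility. When the information is finite, it attains an explicit power envelope. A converse shows that every test of pointwise asymptotic level is bounded by this envelope outside a meagre set of models. For symmetric GARCH errors, the envelope is the one available when both the volatility and the density are known. For skewed errors it can lie strictly below the classical semiparametric bound, which is therefore not attainable.

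*Keywords: ARMA model; diagnostic checking; empirical likelihood; infinite variance; power envelope; self-weighting*

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are observed from the ARMA($p,q$) model
$$
X_t=\mu+\sum_{i=1}^p\phi_iX_{t-i}+\sum_{j=1}^q\psi_j\varepsilon_{t-j}+\varepsilon_t,\qquad \varepsilon_t=\sigma_t\eta_t,\tag{1}
$$
where the $\eta_t$ are i.i.d. with density $f$ and the volatility $\sigma_t$ is determined by the past. The orders are usually checked with the statistics of Box and Pierce (1970) and Ljung and Box (1978). Their calibration assumes i.i.d. errors, and Zhu (2016) gave a bootstrap for dependent errors with finite variance.

For infinite variance, the standard tool is the self-weighting of Ling (2005, 2007). Liu, Fan, Zhang and Liu (2022) combined it with the empirical likelihood (EL) of Owen (2001) and Qin and Lawless (1994). Their weighted test (WeL) has a chi-squared limit under GARCH errors and estimates no GARCH parameter. However, its weights must dominate the volatility, and they report a loss of power from using them. This raises the question of how much power has to be lost when the volatility is not modelled, and of which test loses no more than that.

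Efficient procedures are known when more is assumed. The errors may be i.i.d. (Kreiss, 1987), or the volatility may be:

- parametric (Drost, Klaassen and Werker, 1997; Ling, 2007; Zhu and Ling, 2011);
- a function of finitely many variables, under moment conditions (Robinson, 1987; Hidalgo, 1992);
- a deterministic function of time (Xu and Phillips, 2008; Zhu, 2019).

Kuersteiner (2002) optimizes over linear instruments under moment conditions. The closest work for unspecified heavy-tailed volatility is Zhu and Ling (2015), who use residual signs and a prescribed weight.

This paper answers the question when $\sigma_t$ is an arbitrary measurable function of the infinite past of a stationary ergodic process. The answer involves a functional $I^*(f)$, which lies between the information in the signs and the Fisher information. Theorems 1 and 2 give a chi-squared test that attains the corresponding envelope. Theorem 3 shows that the envelope cannot be improved on any open set of models.

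The main difficulty is that such a volatility can be learned consistently but at no guaranteed rate. We use bounded moment functions that stay unbiased however wrong the volatility is. We learn their weights from the preceding block of data, with a random block length. The moment functions are analogues, with imaginary exponents, of the equations for expectiles and $L^p$-quantiles (Newey and Powell, 1987; Chen, 1996). The random block length comes from selective prediction (Drucker, 2013; Qiao and Valiant, 2019). That classical information bounds can be unattainable without smoothness was discovered by Ritov and Bickel (1990) and Robins and Ritov (1997). Here we also identify the bound that replaces the classical one, and attain it.

Section 2 presents the test and the main results, Section 3 gives two examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology and main results

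Put $\theta=(\mu,\phi_1,\dots,\phi_p,\psi_1,\dots,\psi_q)^\top$, $\phi(z)=1-\sum\phi_iz^i$ and $\psi(z)=1+\sum\psi_jz^j$. With $B$ the lag operator, embed (1) in
$$
\Big\{\frac{\phi(B)}{\psi(B)}-\sum_{l=1}^m\frac{\gamma_lB^{p+q+l}}{\psi(B)^2}\Big\}X_t=\frac{\mu}{\psi(1)}+\varepsilon_t,\tag{2}
$$
and consider $\mathcal H_0:\gamma=0$ versus $\mathcal H_1:\gamma\ne0$. If $\phi_p\psi_q\neq0$, then (2) is equivalent to first order to serial correlation of the errors at lags $1,\dots,m$. Form (2) also remains nonsingular when one of $\phi_p,\psi_q$ vanishes.

Write $\vartheta=(\theta,\gamma)$ and $\vartheta_0=(\theta_0,0)$. We work under
$$
\vartheta_n=\vartheta_0+\tau/\sqrt n,\qquad \tau=(\tau_1,\tau_2)\in\mathbb R^{p+q+1}\times\mathbb R^m,
$$
with the law $P$ of $\{(\sigma_t,\eta_t)\}$ held fixed. Expectations for the resulting stationary solution of (2) are written $E_{P,\tau}$. The conditions are as follows.

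- **(C1)** $\theta_0$ is interior to a compact set $\Theta$. For some $\rho\in(0,1)$, $\phi(z)\psi(z)\ne0$ whenever $|z|\le1/\rho$ and $\theta\in\Theta$. At $\theta_0$ the two polynomials are coprime, and $\deg\phi=p$ or $\deg\psi=q$.
- **(C2)** $\{(\sigma_t,\eta_t)\}$ is stationary and ergodic, and $\eta_t$ is independent of $\{\sigma_s,\eta_{s-1}:s\le t\}$. The density $f$ is positive and has finite Fisher information $I(f)$. The volatility $\sigma_t>0$ is a nonconstant measurable function of $(\varepsilon_{t-1},\varepsilon_{t-2},\dots)$. Finally, $E\log(1+|\varepsilon_t|)<\infty$ and $E\sigma_t^{-2}<\infty$.
- **(C3)** $E(\xi_t/\sigma_t)^2<\infty$, where $\xi_t=1+\sum_{i\ge1}\varrho^i|\varepsilon_{t-i}|$ and $\varrho\in(0,1)$ is such that $\phi\psi$ has no zero in $|z|\le1/\varrho$ at $\theta_0$.

Condition (C3) makes the information finite. It is not needed for validity.

### 2.1 The attainable information

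Let $\mathbb Y$ be the space of sequences with $\|y\|=\sum_{i\ge1}\rho^i|y_i|<\infty$. Equation (2) reads
$$
X_t=g\big(\vartheta,(X_{t-1},X_{t-2},\dots)\big)+\varepsilon_t,
$$
where $g(\vartheta,\cdot)$ is affine. Near $\Theta\times\{0\}$, $g$ and its first two $\vartheta$-derivatives are bounded by $C(1+\|y\|)$. Let $D(\theta,y)=\partial g/\partial\vartheta$ at $\gamma=0$. Let $Y_t^\circ$ be the infinite past of the stationary solution at $\vartheta_0$, and put $u=D(\theta_0,Y_0^\circ)/\sigma_0$.

Define the Mellin transforms $M_\pm(z)=E\{|\eta|^z1(\pm\eta>0)\}$ and $M=M_++M_-$. For real $\omega$ with $M(i\omega)\neq0$, put
$$
c(\omega)=\frac{M_+(i\omega)-M_-(i\omega)}{M(i\omega)},\qquad \chi_\omega(x)=\{\operatorname{sgn}x-c(\omega)\}|x|^{i\omega}.
$$
These functions are bounded, and
$$
E\chi_\omega(r\eta)=r^{i\omega}E\chi_\omega(\eta)=0\qquad\text{for every }r>0.\tag{3}
$$
Hence $\chi_\omega(\varepsilon_t)$ is a martingale difference whatever the volatility is.

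Let $\mathcal K$ be the closed span in $L^2(f)$ of their real and imaginary parts. Let $S^*$ be the projection of the location score $S=-f'/f$ on $\mathcal K$. Define
$$
I^*(f)=ES^*(\eta)^2,\qquad \kappa(\tau_2)=I^*(f)\inf_{\tau_1}\operatorname{Var}(\tau^\top u)\in[0,\infty].
$$

**Proposition 1.** *Let $f$ be as in (C2).*

1. *$f(0)^2/\{P(\eta>0)P(\eta<0)\}\le I^*(f)\le I(f)$.*
2. *If $f$ is symmetric, then $I^*(f)=I(f)$.*
3. *If $E\eta=0$ and $E\eta^2<\infty$, then $I^*(f)\ge1/E\eta^2$.*

### 2.2 The test

Put $J=\lfloor\log\log n\rfloor$, $L=\lfloor\sqrt{\log n}\rfloor$, $n_0=\lfloor n/J\rfloor$ and $h=n^{-1/8}$. Enumerate the positive rationals as $\omega_1,\omega_2,\dots$ with $\omega_j\le j$. Let $w_1,w_2,\dots$ enumerate the functions
$$
(1+\|y\|)^{-2}\cos(a^\top y),\qquad (1+\|y\|)^{-2}\sin(a^\top y),
$$
where $a$ has finitely many nonzero entries, all rational. Write $Y_t=(X_{t-1},\dots,X_1,0,\dots)$ and $\varepsilon_t(\theta)=X_t-g((\theta,0),Y_t)$.

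**Step 1.** Choose $(\tilde\theta,\tilde c)$ in $(\Theta\cap n^{-1/2}\mathbb Z^{p+q+1})\times[-1,1]$ to minimize $\sum_{k\le J}2^{-k}|V_k(\theta,c)|$, where
$$
V_k(\theta,c)=\frac1{n_0}\sum_{t\le n_0}w_k(Y_t)\{\operatorname{sgn}\varepsilon_t(\theta)-c\}.
$$
Put $e_t=\varepsilon_t(\tilde\theta)$.

**Step 2.** For each $j\le J$, choose $k\le J$ to maximize the modulus of $n_0^{-1}\sum_{t\le n_0}w_k(Y_t)|e_t|^{i\omega_j}$. Retain $j$ if this modulus is at least $1/J$, and then set
$$
\hat c_j=\frac{\sum_{t\le n_0}w_k(Y_t)\operatorname{sgn}(e_t)|e_t|^{i\omega_j}}{\sum_{t\le n_0}w_k(Y_t)|e_t|^{i\omega_j}}.
$$
Let $W_t(x;c)\in\mathbb R^{2J^2}$ collect the real and imaginary parts of
$$
w_k(Y_t)(\operatorname{sgn}x-c_j)|x|^{i\omega_j},\qquad j,k\le J,
$$
with zeros for the $j$ not retained. We regard $c=(c_j)$ as a real vector.

**Step 3.** Draw $l$ uniformly from $\{0,\dots,L-1\}$, independently of the data. Take the longest stretch beginning at $n_0+1$ whose length is a multiple of $\lfloor\sqrt n\rfloor L^L$, and cut it into blocks of length $\lfloor\sqrt n\rfloor L^l$. Let $\hat\Sigma_b,\hat\Gamma_b,\hat\Xi_b$ be the averages over block $b$ of
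$$
W_t(e_t;\hat c)W_t(e_t;\hat c)^\top+J^{-1}I,\qquad
\frac{W_t(e_t+h;\hat c)-W_t(e_t;\hat c)}hD(\tilde\theta,Y_t)^\top,\qquad
\partial_cW_t(e_t;\hat c).
$$
Split $\hat\Gamma_b=(\hat\Gamma_{b,\theta},\hat\Gamma_{b,\gamma})$, and define a symmetric matrix $K_b$ by
$$
x^\top K_bx=\max\{2\lambda^\top\hat\Gamma_{b,\gamma}x-\lambda^\top\hat\Sigma_b\lambda:\ \lambda^\top(\hat\Gamma_{b,\theta},\hat\Xi_b)=0\}.\tag{4}
$$
Choose $\Lambda_{b+1}$ such that
$$
\Lambda_{b+1}^\top\hat\Sigma_b\Lambda_{b+1}=I_m,\qquad \Lambda_{b+1}^\top\hat\Gamma_b=(0,K_b^{1/2}),\qquad\Lambda_{b+1}^\top\hat\Xi_b=0.\tag{5}
$$
Such a matrix exists for large $n$. Let $\Pi$ project on the orthogonal complement of the columns of $\hat\Sigma_b^{-1/2}(\hat\Gamma_{b,\theta},\hat\Xi_b)$. Take a polar decomposition $\Pi\hat\Sigma_b^{-1/2}\hat\Gamma_{b,\gamma}=OK_b^{1/2}$ with $\Pi O=O$, and set $\Lambda_{b+1}=\hat\Sigma_b^{-1/2}O$.

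**Step 4.** For $t$ in a block $b\ge2$, put
$$
Z_t=\Lambda_b^\top\{W_t(e_t;\hat c)+J^{-1/2}U_t\},
$$
where the $U_t$ are independent vectors of random signs. There are $N=n\{1+o(1)\}$ such times. The test statistic is
$$
\ell^*=-2\log\sup\Big\{\prod_t(Np_t):p_t\ge0,\ \sum_tp_t=1,\ \sum_tp_tZ_t=0\Big\}.
$$

**Theorem 1.** *Under (C1) and (C2), if $\tau_2=0$ then $\ell^*\overset d\longrightarrow\chi_m^2$.*

At level $\alpha$ we therefore reject when $\ell^*>\chi_m^2(1-\alpha)$, the $(1-\alpha)$-quantile of $\chi^2_m$. Write $\chi^2_{m,k}$ for the noncentral chi-squared law with noncentrality $k$.

**Theorem 2.** *Assume (C1) and (C2).*

1. *If (C3) holds, then $\ell^*\overset d\longrightarrow\chi^2_{m,\kappa(\tau_2)}$ for every $\tau$.*
2. *Without (C3), the lower limit of the power tends to one as $|\tau_2|\to\infty$. Moreover, $\ell^*\to\infty$ in probability whenever $\kappa(\tau_2)=\infty$.*

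**Remark 1.** No mean or median restriction is placed on $\eta_t$. Nonconstancy of $\sigma_t$ serves only to identify $\mu$, and it can be dropped when $\mu$ is known.

**Remark 2.** The construction also gives an estimator. Omit $\gamma$ and let $\theta$ take its role in (4) and (5). Let $\Omega_n$ be the average of the $K_b^{1/2}$, and put $\hat\theta=\tilde\theta+\Omega_n^{-1}N^{-1}\sum Z_t$. Under (1) and (C1)–(C3), the same proofs give
$$
\sqrt n(\hat\theta-\theta_0)\overset d\longrightarrow N\big(0,\{I^*(f)\operatorname{Var}u_\theta\}^{-1}\big),
$$
where $u_\theta$ is the $\theta$-part of $u$.

### 2.3 The power envelope

A test can be tailored to one particular volatility model, so an upper bound on power has to allow an exceptional set. We show that this set is topologically negligible.

Fix $\theta_0$ and $\varrho$. Fix also a positive density $f_0$ with finite Fisher information and $f_0(x)=O(|x|^{-1-s})$ for some $s>2$. Let $\mathcal M$ be the set of all $P$ satisfying (C2) and (C3) for which $\log(f/f_0)\in C_0^1(\mathbb R)$. We say that $P_k\to P$ if:

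- the laws converge weakly;
- $\log(f_k/f)\to0$ in $C_0^1(\mathbb R)$;
- $E\log(1+|\varepsilon_t|)$ and $E(\xi_t/\sigma_t)^2$ converge.

This makes $\mathcal M$ a Polish space (Lemma 7). The tail condition concerns $\eta_t$ only, so $\varepsilon_t$ may still have infinite variance.

**Theorem 3.** *Assume (C1), and let $T_n=T_n(X_1,\dots,X_n)\in[0,1]$ be any sequence of tests. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal M$ with the following property. If $P\in\mathcal G$ and $\limsup_nE_{P,0}T_n\le\alpha$, then for every $k>0$,*
$$
\inf_{\tau:\ \kappa(\tau_2)\ge k}\ \liminf_{n\to\infty}E_{P,\tau}T_n\ \le\ P\{\chi^2_{m,k}>\chi_m^2(1-\alpha)\}.\tag{6}
$$

By Theorem 2, the test based on $\ell^*$ gives equality in (6) at every $P\in\mathcal M$.

**Remark 3.** Theorem 3 requires only pointwise asymptotic level, with no uniformity or regularity. In every model of $\mathcal M$ the volatility is a fixed function of past errors, and there are no latent variables.

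## 3 Two examples

### 3.1 Symmetric GARCH errors

Let $\sigma_t^2=a_0+a_1\varepsilon_{t-1}^2+b_1\sigma_{t-1}^2$ be strictly stationary, with positive coefficients. Let $f$ be symmetric with variance one and as in (C2). Since
$$
\sigma_t^2\ge a_0+a_1\sum_{i\ge1}b_1^{i-1}\varepsilon_{t-i}^2,
$$
the ratio $\xi_t/\sigma_t$ is bounded for $\varrho<\sqrt{b_1}$. Thus (C3) holds whenever the inverse roots of $\phi\psi$ are smaller than $\sqrt{b_1}$ in modulus, however heavy the tail of $\varepsilon_t$ is. This covers the design $(\phi_1,\psi_1,b_1)=(0.3,0.4,0.66)$ of Liu et al. (2022).

The variable $\tau^\top u$ is a multiple of $1/\sigma_0$ plus an odd function of the past errors. The multiple can be set to zero through the $\mu$-coordinate of $\tau_1$. Proposition 1 therefore gives
$$
\kappa(\tau_2)=I(f)\inf_{\tau_1}E(\tau^\top u)^2 .
$$
This is the parametric bound when both $f$ and the volatility, as a function of the observed past, are known.

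The moment functions of WeL are predictable multiples of $\varepsilon_t$. By the Cauchy–Schwarz inequality, tests based on such functions have noncentrality at most $\inf_{\tau_1}E(\tau^\top u)^2$. Since $I(f)\ge1$, their loss of power is entirely avoidable in this case.

### 3.2 Skewed errors

Let $S_2(x)=xS(x)-1$ be the scale score. The classical tangent-space calculation projects out functions of $\eta_t$ and predictable multiples of $S_2(\eta_t)$. It gives the information $I_{\rm cl}(f)\operatorname{Var}u$. Here $I_{\rm cl}=\|\tilde S\|^2$, and $\tilde S$ is the residual of $S$ after projection on $S_2$.

Write $f_r(x)=r^{-1}f(x/r)$. By (3), $f_r/f\perp\mathcal K$ whenever $f_r/f\in L^2(f)$. Differentiating (3) in $r$ gives $S_2\perp\mathcal K$. Hence
$$
I^*(f)\le I_{\rm cl}(f)-\{E\tilde S(r\eta)\}^2/\|f_r/f\|^2.\tag{7}
$$

Take $f_0$ to be the $N(b,1)$ density with $b\ne0$. Then $\tilde S$ is a polynomial of degree exactly two, and so is $r\mapsto E\tilde S(r\eta)$. The last term in (7) is therefore positive for some $r\in(0,1)$. By continuity it stays positive for all $f$ near $f_0$. Theorem 3 now gives the following.

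**Corollary 1.** *For this $f_0$, there is a nonempty open subset of $\mathcal M$ on which $I^*(f)<I_{\rm cl}(f)$. No test of pointwise asymptotic level $\alpha$ attains the classical semiparametric envelope throughout this set.*

## 4 Concluding discussions

When the volatility is left unspecified, the attainable information for checking an ARMA model is $I^*(f)\operatorname{Var}u$. The optimal weight $1/\sigma_t$ can be learned under ergodicity alone. What is lost is the part of the location score outside $\mathcal K$, and this loss vanishes under symmetry.

The results are asymptotic and concern a fixed number of lags. The tuning sequences were chosen for the proofs and grow too slowly for direct use, so no finite-sample claim is made. Unlike Liu et al. (2022), we need a smooth innovation density. The envelope treats $f$ as unrestricted, so it does not bound tests whose validity relies on $E\eta_t=0$.

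## Appendix: Proofs of the main results

Throughout, $C$ denotes constants that may change from line to line and do not depend on $n$. Note that $J^CL^{-1/2}\to0$. Let $\mathcal F_t$ be generated by $l$ and $\{\sigma_{s+1},\eta_s,U_s:s\le t\}$, and let $E_t$ be the corresponding conditional expectation. Finite Fisher information implies that $f$ is bounded and uniformly continuous, with $f'\in L^1\cap L^2$.

We have
$$
X_t=g(\vartheta_n,Y_t)+d_t+\varepsilon_t,
$$
where $d_t$ is the contribution of the presample values. Geometric decay of the filters and the logarithmic moment give two facts.

- On an $\mathcal F_0$-event of probability tending to one, $|d_t|\le J\rho^t$ for all $t$. We work on this event.
- $\|Y_t-Y_t^\circ\|\to0$ in probability, uniformly in $t\ge n^{1/4}$.

By uniqueness of Fourier transforms, an integrable function of $Y_0^\circ$ that is orthogonal to every $w_k(Y_0^\circ)$ vanishes. Likewise, the functions $(1+\|y\|)^2w_k(y)$ span a dense subspace of $L^2(Y_0^\circ)$.

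**Proof of Proposition 1.** The function $M$ is analytic in $-1<\operatorname{Re}z<0$, continuous up to the imaginary axis, and not identically zero. It therefore cannot vanish on an interval of that axis. Moreover,
$$
M(i\omega)\chi_\omega(x)=2\{M_-(i\omega)1(x>0)-M_+(i\omega)1(x<0)\}|x|^{i\omega}
$$
is continuous in $\omega$. Since $\chi_{-\omega}=\bar\chi_\omega$, the positive rational $\omega$ with $M(i\omega)\ne0$ already generate $\mathcal K$.

Let $a\perp\mathcal K$ and $A=af$. Let $A_\pm$ and $F_\pm$ be the images under $x\mapsto\log|x|$ of $A(x)dx$ and $f(x)dx$ restricted to $\pm x>0$. Orthogonality to the displayed functions is the Fourier transform of the identity
$$
A_+*F_-=A_-*F_+.\tag{8}
$$

For part 1, use $\chi_0\in\mathcal K$ and $E(\chi_0S)=2f(0)$.

If $f$ is symmetric, then $F_+=F_-$ and (8) forces $A_+=A_-$. So $\mathcal K$ contains all odd functions, including $S$. This proves part 2.

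For part 3, integrate $e^v$ against both sides of (8). Since $M_+(1)=M_-(1)$, this gives $\int xA(x)dx=0$. Thus $x\in\mathcal K$, and $E\{\eta S(\eta)\}=1$ yields the bound. ∎

### A.1 Proofs of Theorems 1 and 2

**Lemma 1.** *If $\{g(\vartheta_0,Y_0^\circ)-g((\theta,0),Y_0^\circ)\}/\sigma_0$ is a.s. constant, then $\theta=\theta_0$. If $\tau^\top u$ is a.s. constant, then $\tau=0$.*

*Proof.* In both cases the numerator has the form $a_0+\sum_{i\ge1}a_iX_{-i}$. Suppose that $i\ge1$ is the first index with $a_i\neq0$. Given $\mathcal F_{-i-1}$, the numerator takes both signs with positive probability, because $f>0$. This is impossible for a constant multiple of $\sigma_0$. So $a_i=0$ for all $i\ge1$, and then $a_0=0$ because $\sigma_0$ is nonconstant.

The first claim now follows from (C1). For the second, let $\dot\phi,\dot\psi$ be the polynomial perturbations defined by $\tau_1$. We obtain
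$$
\dot\phi\psi-\phi\dot\psi=\sum_l\tau_{2l}z^{p+q+l}.
$$
Comparing degrees gives $\tau_2=0$. Condition (C1) and $\dot\phi(0)=\dot\psi(0)=0$ give $\dot\phi=\dot\psi=0$. Finally, $a_0=0$ shows that the $\mu$-coordinate is zero. ∎

**Lemma 2.** *Let $\chi(x)$ be $|x|^{i\omega}$ or $\operatorname{sgn}(x)|x|^{i\omega}$, with $|\omega|\le J$. Then*
$$
E|\chi(\eta+\delta)-\chi(\eta)|^2\le CJ^2|\delta|.
$$
*The function $H(\delta)=E\chi(\eta+\delta)$ satisfies $|H'|\le C$, $H'(0)=E(\chi S)$ and $|H'(\delta)-H'(0)|\le CJ|\delta|^{1/2}$.*

*Proof.* For $|x|>2|\delta|$ we have $|\chi(x+\delta)-\chi(x)|\le2J|\delta/x|$. Hence $\int|\chi(x+\delta)-\chi(x)|^2dx\le CJ^2|\delta|$. The first claim follows because $f$ is bounded. The others follow from $H'(\delta)=-\int\chi(x+\delta)f'(x)dx$ and $f'\in L^1\cap L^2$. ∎

We apply this lemma through $\chi(\varepsilon_t+\Delta)=\sigma_t^{i\omega}\chi(\eta_t+\Delta/\sigma_t)$.

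**Lemma 3.** *With probability tending to one, $|\tilde\theta-\theta_0|\le J/\sqrt n$, and every retained $j$ satisfies*
$$
|M(i\omega_j)|\ge1/(2J),\qquad|\hat c_j-c(\omega_j)|\le J^C/\sqrt n.
$$
*Each fixed $j$ with $M(i\omega_j)\ne0$ is retained with probability tending to one.*

*Proof.* Let $F$ be the distribution function of $\eta$, and let $\Delta_t(\theta)=\varepsilon_t(\theta)-\varepsilon_t$. The compensator of $V_k$ is
$$
\bar V_k(\theta,c)=\frac1{n_0}\sum_{t\le n_0}w_k(Y_t)\{1-c-2F(-\Delta_t(\theta)/\sigma_t)\}.
$$
The summands and their first derivatives are continuous in $(\theta,c)$ and bounded by $C(1+\sigma_t^{-1})$. By the uniform ergodic theorem, $\bar V_k$ and its derivatives converge uniformly in probability to their stationary expectations.

By Lemma 1, the only common zero of these limits is $(\theta_0,c_0)$ with $c_0=E\operatorname{sgn}\eta$. By the same lemma, their joint Jacobian there has full column rank. Compactness gives $k_0$ and $\epsilon>0$ such that, with probability tending to one,
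$$
\sum_{k\le k_0}|\bar V_k(\theta,c)-\bar V_k(\theta_0,c_0)|\ge\epsilon|\theta-\theta_0|\qquad\text{for all }\theta,c.\tag{9}
$$

Let $\theta^*$ be the grid point nearest to $\theta_0$. The criterion at $(\theta^*,c_0)$ is $O_p(n_0^{-1/2})$, and hence so is each $V_k(\tilde\theta,\tilde c)$. The same order holds for $\bar V_k(\theta_0,c_0)$.

The martingale $V_k-\bar V_k$ does not depend on $c$. By Azuma's inequality its maximum over the grid is $O_p(\sqrt{\log n/n_0})$. So (9) gives $|\tilde\theta-\theta_0|\le n^{-1/2}\log n$ with probability tending to one.

This ball contains $O(\log^{p+q+1}n)$ grid points. At each of them, the martingale differs from its value at $\theta^*$ by a variable of variance $O(n_0^{-1}n^{-1/2}\log n)$. The largest such difference is therefore $o_p(n^{-1/2})$. A second use of (9) gives $\tilde\theta-\theta_0=O_p(n_0^{-1/2})$.

Only $J^C$ grid points lie within $J/\sqrt n$ of $\theta_0$. Apply Chebyshev's inequality at each of them, together with Lemma 2. Uniformly in $j,k\le J$, the denominator and numerator in Step 2, divided by $n_0$, equal
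$$
M(i\omega_j)Q_{jk}\qquad\text{and}\qquad(M_+-M_-)(i\omega_j)Q_{jk}
$$
up to $J^C/\sqrt n$, with probability tending to one. Here $Q_{jk}=n_0^{-1}\sum_{t\le n_0}w_k(Y_t)\sigma_t^{i\omega_j}$, so $|Q_{jk}|\le1$. This proves the bounds.

Finally, $Q_{jk}\to E\{w_k(Y_0^\circ)\sigma_0^{i\omega_j}\}$. This limit is nonzero for some $k$, since $\sigma_0$ is a function of $Y_0^\circ$. ∎

**Lemma 4.** *Let $(x_t)$ be a sequence of vectors on the stretch of Step 3 that does not depend on $l$. Let $\bar x_b$ be its block averages, and let $\|x\|^2$ be the average of $|x_t|^2$. Then*
$$
E_l\Big\{(\text{number of blocks})^{-1}\sum_{b\ge2}|\bar x_b-\bar x_{b-1}|\Big\}\le4L^{-1/2}\|x\|,
$$
*where the expectation is over $l$ only.*

*Proof.* Let $\Pi_l$ be the projection on sequences that are constant on blocks of level $l$. Pairs of blocks lying in the same block of level $l+1$ contribute at most $2\|(\Pi_l-\Pi_{l+1})x\|$. The other pairs form a fraction at most $1/L$, so by the Cauchy–Schwarz inequality they contribute at most $2L^{-1/2}\|x\|$. The projections are nested, so $\sum_l\|(\Pi_l-\Pi_{l+1})x\|^2\le\|x\|^2$. Averaging over $l$ gives the result. ∎

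From now on we also work on the $\mathcal F_{n_0}$-event of Lemma 3. Let $c^0_j=c(\omega_j)$, $W_t^0=W_t(\varepsilon_t;c^0)$ and $u_t=D(\theta_0,Y_t)/\sigma_t$. Define
$$
\Sigma_t=E_{t-1}(W_t^0W_t^{0\top})+J^{-1}I,\qquad\Gamma_t=E_{t-1}\{W_t^0S(\eta_t)\}u_t^\top,\qquad\Xi_t=E_{t-1}\partial_cW_t(\varepsilon_t;c^0).
$$
Write $\Lambda_{(t)}$ for the matrix of the block containing $t$. Let $\Omega_n$ be the average of $K_{b-1}^{1/2}$ over $b\ge2$.

**Lemma 5.** *Up to errors $O_p(J^CL^{-1/2})$,*
$$
\frac1N\sum_t\Lambda_{(t)}^\top\Sigma_t\Lambda_{(t)}=I_m,\qquad\frac1N\sum_t\Lambda_{(t)}^\top\Gamma_t=(0,\Omega_n),\qquad\frac1N\sum_t\Lambda_{(t)}^\top\Xi_t=0.\tag{10}
$$
*Moreover, there are $G_n\overset d\longrightarrow N(0,I_m)$ such that*
$$
\ell^*=\{1+o_p(1)\}\,\big|G_n+\sqrt{N/n}\,\Omega_n\tau_2\big|^2.\tag{11}
$$

*Proof.* Put $\tilde\vartheta=(\tilde\theta,0)$. For $t>n_0$,
$$
e_t-\varepsilon_t=D(\theta_0,Y_t)^\top(\vartheta_n-\tilde\vartheta)+O\{J^Cn^{-1}(1+\|Y_t\|)\}.
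$$
The factor $(1+\|Y_t\|)^{-2}$ in $w_k$ absorbs all the powers of $1+\|Y_t\|$ that arise below. Lemmas 2 and 3 give
$$
E_{t-1}W_t(e_t;\hat c)=\Gamma_t(\vartheta_n-\tilde\vartheta)+\Xi_t(\hat c-c^0)+O\{J^Cn^{-3/4}(1+\sigma_t^{-2})\},\tag{12}
$$
$$
E_{t-1}|W_t(e_t;\hat c)-W_t^0|^2\le J^Cn^{-1/2}(1+\sigma_t^{-1}).\tag{13}
$$

They also show that the three summands in Step 3 have conditional means within $J^Ch^{1/2}(1+\sigma_t^{-2})$ of $\Sigma_t,\Gamma_t,\Xi_t$. These summands are bounded by $J^C/h$, and each block has length at least $\lfloor\sqrt n\rfloor$. Therefore
$$
E\big|(\hat\Sigma_b,\hat\Gamma_b,\hat\Xi_b)-(\bar\Sigma_b,\bar\Gamma_b,\bar\Xi_b)\big|\le J^Cn^{-1/16},\tag{14}
$$
where bars denote block averages.

The sequence $(\Sigma_t,\Gamma_t,\Xi_t)$ does not depend on $l$ and is bounded by $J^C(1+\sigma_t^{-1})$. By Lemma 4 and (14), the hatted matrices of block $b-1$ differ from the barred matrices of block $b$ by $O_p(J^CL^{-1/2})$, on average over $b$. Since $\hat\Sigma_b\ge J^{-1}I$, (5) gives $|\Lambda_b|\le C\sqrt J$. Hence (5) implies (10).

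By (3), $Z_t^0=\Lambda_{(t)}^\top(W_t^0+J^{-1/2}U_t)$ is a martingale difference. It is bounded by $J^C$ and has conditional variance $\Lambda_{(t)}^\top\Sigma_t\Lambda_{(t)}$. By (10) and the martingale central limit theorem (Hall and Heyde, 1980), $N^{-1/2}\sum Z_t^0\overset d\longrightarrow N(0,I_m)$.

Equations (10), (12), (13) and Lemma 3 now give
$$
N^{-1/2}\sum Z_t=N^{-1/2}\sum Z_t^0+\sqrt{N/n}\,\Omega_n\tau_2+o_p(1),\qquad N^{-1}\sum Z_tZ_t^\top\overset p\longrightarrow I_m.
$$
Finally, $\max_t|Z_t|\le J^C$ and $N^{-1}\sum Z_t=O_p(J^Cn^{-1/2})$. The usual expansion of the EL multiplier (Owen, 2001, Chapter 11) therefore yields (11). ∎

**Proof of Theorem 1.** Set $\tau_2=0$ in (11). ∎

**Lemma 6.** *We have $\kappa(x)>0$ for $x\ne0$. If $K^0$ is positive definite and $x^\top K^0x<\kappa(x)$ for all $x\neq0$, then $\Omega_n\ge\{1-o_p(1)\}(K^0)^{1/2}$.*

*Proof.* Write $Y=Y_0^\circ$, $\sigma=\sigma_0$ and $u=(u_\theta,u_\gamma)$, and fix a unit vector $x$. Let $1_R$ be the indicator of $\{\|Y\|+1/\sigma\le R\}$. Let $v$ be the residual of $x^\top u_\gamma1_R$ after least squares projection on $(1,u_\theta)1_R$.

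By Lemma 1, the Gram matrix of $(1,u)1_R$ is positive definite for large $R$. So the projection coefficients stay bounded as $R\to\infty$ if $Ev^2$ does. Fatou's lemma then gives $Ev^2\uparrow\kappa(x)/I^*(f)$. In particular, $\kappa(x)>0$.

Choose $R$, and a finite sum $\chi=\operatorname{Re}\sum_j\alpha_j\chi_{\omega_j}$ close to $S^*$, such that
$$
\{2E(\chi S)-E\chi^2\}\,Ev^2>x^\top K^0x.
$$
Using the same finitely many frequencies, consider the functions
$$
\Psi=\operatorname{Re}\sum_j\beta_j(Y)(1+\|Y\|)^{-2}\chi_{\omega_j}(\varepsilon_0),\qquad\beta_j\in L^2(Y;\mathbb C).
$$
The population versions of the constraints in (4) are
$$
E\{\Psi S(\eta_0)u_\theta\}=0,\qquad E\{\beta_j(Y)(1+\|Y\|)^{-2}\sigma^{i\omega_j}\}=0\quad\text{for each }j.\tag{15}
$$
The population objective is $2E\{\Psi S(\eta_0)x^\top u_\gamma\}-E\Psi^2$. All these expressions are continuous in $(\beta_j)$, because $E\sigma^{-2}<\infty$.

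The choice $\beta_j=\alpha_jv\sigma^{-i\omega_j}(1+\|Y\|)^2$ gives $\Psi=v\chi(\eta_0)$. It satisfies (15), and its objective exceeds $x^\top K^0x$.

The real-linear constraint map in (15) is onto. Its second group is clearly onto. On the kernel of that group, replace $v$ by bounded centered functions supported on $\{1_R=1\}$. The first group then takes every value, since the Gram matrix is positive definite and $E(\chi S)\neq0$.

By density, we may therefore take each $\beta_j(1+\|Y\|)^{-2}$ in the span of finitely many $w_k$, while keeping (15), the strict inequality and surjectivity. This defines a fixed vector $\lambda$ with finitely many nonzero entries.

On these coordinates, $\hat\Sigma_b,\hat\Gamma_b,\hat\Xi_b$ converge in probability to their population values, uniformly in $b$. This follows from (14), Lemma 3 and the $L^1$ ergodic theorem. By surjectivity, an $o_p(1)$ change of $\lambda$ makes it feasible in (4).

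The strict inequality persists in a neighbourhood of $x$, and finitely many such neighbourhoods cover the unit sphere. Thus $\min_bP(K_b\ge K^0)\to1$. The matrix square root is monotone, so averaging over $b$ proves the lemma. ∎

**Proof of Theorem 2.** Assume first that (C3) holds. The filters in $D(\theta_0,\cdot)$, expressed in terms of the errors, are analytic on $|z|\le1/\varrho$. They change by $O(n^{-1/2})$ when $\vartheta_0$ is replaced by $\vartheta_n$. Thus $|u|\le C\xi_0/\sigma_0$, and $u_t$ differs from its stationary version by at most $(Cn^{-1/2}\xi_t+O_p(1)\rho^t)/\sigma_t$. It follows that
$$
N^{-1}\sum(u_t-Eu)(u_t-Eu)^\top\overset p\longrightarrow\operatorname{Var}u.
$$
Also $\kappa(x)=x^\top Kx$ for a positive definite matrix $K$, and Lemma 6 gives $\Omega_n\ge K^{1/2}-o_p(1)$.

For the reverse inequality, put $z_t(\cdot)=\Lambda_{(t)}^\top W_t(\sigma_t\,\cdot\,;c^0)$. Its coordinates belong to $\mathcal K$, so $\Lambda_{(t)}^\top\Gamma_t=\langle z_t,S^*\rangle u_t^\top$. Direct calculation gives
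$$
E_{t-1}\{W_t^0S(\eta_t)\}=\Xi_t\dot c,\qquad\dot c_j=-E(\chi_{\omega_j}S)/M(i\omega_j),
$$
and $|\dot c|\le J^C$. Hence (10) gives $N^{-1}\sum\langle z_t,S^*\rangle=o_p(1)$.

For any $\tau'=(\tau_1',x)$, uniformly in unit vectors $a$, it follows from (10) and the Cauchy–Schwarz inequality that
$$
a^\top\Omega_nx=\frac1N\sum_t\langle a^\top z_t,S^*\rangle\,\tau'^\top(u_t-Eu)+o_p(1)\le\{I^*(f)\operatorname{Var}(\tau'^\top u)\}^{1/2}+o_p(1).
$$
Take the minimizing $\tau_1'$, which is linear in $x$. We obtain $\Omega_n^2\le K+o_p(1)$. Hence $\Omega_n\to K^{1/2}$ in probability, and (11) proves part 1.

In general, $\kappa$ is a positive definite quadratic form on the subspace $V=\{x:\kappa(x)<\infty\}$. For some $\epsilon>0$ and every $R>0$, Lemma 6 applies to the matrix equal to $\epsilon I$ on $V$ and to $RI$ on $V^\perp$. Therefore $\Omega_n$ is bounded below by a positive multiple of $I$, and $\tau_2^\top\Omega_n\tau_2\to\infty$ in probability when $\tau_2\notin V$. Part 2 follows from (11). ∎

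### A.2 Proof of Theorem 3

Let $\overline{\mathcal M}\supset\mathcal M$ be defined like $\mathcal M$, with the same notion of convergence, but without requiring that the process be ergodic or that $\sigma_t$ be nonconstant or determined by past errors. Call a model *bounded* if $\sigma_t$ takes values in a compact subset of $(0,\infty)$.

Call a model *finite-state* if $\sigma_t=v(H_t)$, where $H_t$ takes finitely many values and evolves as follows. Given the past, $H_{t+1}$ is drawn from a kernel that depends only on $H_t$ and on the cell containing $\eta_t$ in a finite partition of $\mathbb R$ into intervals. This kernel is bounded below by a fixed nonzero measure. Such a model has a unique stationary law, which is ergodic and depends continuously on $f$ and the kernel.

**Lemma 7.** *The space $\mathcal M$ is Polish. On $\overline{\mathcal M}$, the maps $P\mapsto E_{P,\tau}T_n$ and $P\mapsto\operatorname{Var}u$ are continuous, and $P\mapsto I^*(f)$ is lower semicontinuous.*

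*Proof.* Consider the Polish space of pairs consisting of a stationary law and an element of $C_0^1$.

- The conditions on the law and independence of $\eta_t$ are closed.
- Ergodicity is a $G_\delta$ condition, and nonconstancy of $\sigma_0$ is open.
- Determination by past errors is a $G_\delta$ condition. It says that $\inf_\Phi E\min\{1,|\sigma_0-\Phi|\}=0$, where $\Phi$ ranges over continuous functions of finitely many past errors.

The two moments are lower semicontinuous, so their graphs are $G_\delta$ sets. Hence $\mathcal M$ is homeomorphic to a $G_\delta$ subset of a Polish space.

Along a convergent sequence, $\log(1+|\varepsilon_t|)$ is uniformly integrable. The tails of geometric filters are then uniformly small in probability, so $(X_1,\dots,X_n)$, $u$ and $\xi_0/\sigma_0$ converge in law. As $|u|\le C\xi_0/\sigma_0$ and $E(\xi_0/\sigma_0)^2$ converges, $\operatorname{Var}u$ converges too.

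For every Borel set $A$ and every $\epsilon>0$,
$$
P\{(X_1,\dots,X_n)\in A\}\le nP(\sigma_0<\epsilon)+(\|f\|_\infty/\epsilon)^n\operatorname{Leb}(A).
$$
So the laws are uniformly absolutely continuous. By Lusin's theorem, weak convergence extends to the bounded measurable function $T_n$.

Finally, $I^*(f)$ is the supremum of $-2\int\chi f'-\int\chi^2f$ over finite real combinations $\chi$ of the real and imaginary parts of the $M(i\omega)\chi_\omega$. For fixed coefficients and frequencies, this expression is continuous in $f$. ∎

**Lemma 8.** *Every $P\in\overline{\mathcal M}$ is a limit of finite-state models with the same density. If $\sigma_t$ is nonconstant, then $P$ is also a limit of members of $\mathcal M$ with the same density.*

*Proof.* First clip $\sigma_t$ to $[1/R,R]$. The new ratio $\xi_t/\sigma_t$ is at most the old one plus $1+\sum_i\varrho^i|\eta_{t-i}|$, which is square integrable. Dominated convergence applies as $R\to\infty$. For models with common bounds on $\sigma_t$, weak convergence implies convergence of the two moments. So only weak approximation remains, and we may round $\sigma_t$ to a finite grid.

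Fix a fine partition. Let $H_t$ record $\sigma_t$ together with the last $k$ volatilities and cells. Take as kernel the conditional law of $H_{t+1}$ given $H_t$ and the cell of $\eta_t$. Since $\eta_t$ is independent of $H_t$, the law of $H_t$ is invariant for this kernel. The resulting stationary chain reproduces the $k$-dimensional laws of the volatilities and cells.

Mix the kernel, with weight $\delta$, with this invariant law. This gives a finite-state model and changes the $k$-dimensional laws by at most $k\delta$. The first claim follows.

Now take a finite-state model, and subdivide its cells into intervals of small probability. For each current state, split each of these intervals into pieces with probabilities proportional to the transition probabilities. This defines a deterministic rule $H_{t+1}=\Phi(H_t,\eta_t)$. Override the rule by moving to a fixed state whenever $|\varepsilon_t|<\epsilon$.

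A reset occurs whenever $|\eta_t|<\epsilon/\max v$. The stationary solution is therefore a function of the i.i.d. sequence $\{\eta_t\}$, and so it is ergodic. Starting from the last reset, the recursion $H_{t+1}=\Phi(H_t,\varepsilon_t/v(H_t))$ recovers the state from past errors.

As the subdivision is refined and $\epsilon\to0$, the law of $(\eta_t,H_{t+1})$ given $H_t$ converges weakly to the original one. By uniqueness, so does the stationary law. ∎

Call $f$ *nondegenerate* if $M_+$ and $M_-$ have no common zero in $-1/2\le\operatorname{Re}z\le s/2$. Nondegenerate densities are dense. Indeed, $M_+$ has countably many zeros in this strip, and none of them is $0$. Replace $f$ by $f(1+\beta)$, where $\beta\in C_0^1$ is supported on the negative half-line and $\int\beta f=0$. This leaves $M_+$ unchanged. At each of its zeros, $M_-$ is a nonconstant continuous affine function of $\beta$. Baire's theorem gives arbitrarily small $\beta$ for which all these values are nonzero.

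We use the Tauberian theorem of Nyman (1950) and Korenblum (1958); see also Hedenmalm (1985). It states that the translates of a family in $L^1(e^{a|v|}dv)$, $a>0$, span a dense subspace if both of the following hold:

- the Fourier transforms have no common zero in the closed strip of half-width $a$;
- one of them satisfies $\limsup e^{-\pi|y|/(2a)}\log|\hat F(y)|=0$ both as $y\to\infty$ and as $y\to-\infty$.

For a signed measure $\nu$ on $(0,\infty)$, write $f_\nu=\int f_r\,\nu(dr)$.

**Lemma 9.** *If $f$ is nondegenerate, then $A=(S-S^*)f$ lies in the closed span of $\{f_r:r>0\}$ in $\mathbb B=L^2((1+|x|)^{1+s}dx)$.*

*Proof.* Since $f\le C(1+|x|)^{-1-s}$, both $A$ and $f_r$ belong to $\mathbb B$, and
$$
f_r(x)\le C\max(r^{-1},r^s)(1+|x|)^{-1-s}.
$$
Let $\Psi\in L^2((1+|x|)^{-1-s}dx)$ satisfy $\int\Psi f_r=0$ for all $r$. It suffices to show that $\int\Psi A=0$.

Put $\Phi(v)=\int\Psi(e^vx)A(x)dx$. This function is continuous, because dilations are strongly continuous on $\mathbb B$. By the Cauchy–Schwarz inequality,
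$$
\int|\Psi(\pm e^vx)A(x)|dx\le C\varpi(v),\qquad\varpi(v)=\max(e^{-v/2},e^{sv/2}).
$$
Since $F_\pm\in L^1(\varpi)$, Fubini's theorem and (8) give
$$
\int\Phi(v+w)F_\pm(dw)=\int\Big\{\int\Psi(e^{v+w}x)f(x)dx\Big\}A_\pm(dw)=0.
$$
Thus $\Phi$ annihilates all translates of $F_\pm$ in $L^1(\varpi)$.

After multiplication by an exponential, $\varpi$ becomes $e^{a|v|}$ with $a=(1+s)/4$. The strip in the Tauberian theorem becomes the strip in the definition of nondegeneracy.

It remains to check the decay condition. The function $M_+$ is nonzero, bounded and analytic in a strip of some width $W>2a$ whose left edge is the central line $\operatorname{Re}z=(s-1)/4$. Hence $e^{-\pi|y|/W}\log|M_+|$ is integrable on that line, which implies the decay condition. We conclude that $\Phi=0$, and in particular $\Phi(0)=0$. ∎

Write $\mathcal I(P)=I^*(f)\operatorname{Var}u$. For a finite set $\mathcal T$ of local parameters, let $\pi(\mathcal T,\alpha,\mathcal I)$ be the maximin power over $\mathcal T$ of level-$\alpha$ tests of $\tau=0$ based on one observation from $N(\mathcal I\tau,\mathcal I)$. It is continuous in $\alpha\in(0,1)$ and in positive definite $\mathcal I$.

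**Lemma 10.** *Let $P$ be a finite-state model with nondegenerate density and $\mathcal I(P)>0$. Suppose that for all $n\ge n_1$, every bounded model $P'$ in a neighbourhood of $P$ satisfies*
$$
E_{P',0}T_n\le\alpha',\qquad E_{P',\tau}T_n\ge c\quad(\tau\in\mathcal T).\tag{16}
$$
*Then $c\le\pi(\mathcal T,\alpha',\mathcal I(P))$.*

*Proof.* **A random multiplier for the volatility.** Let $G_1$ have density $sr^{-1-s}$ on $[1,\infty)$. Then $f_{G_1}\ge C^{-1}(1+|x|)^{-1-s}$. Given a small $\delta>0$, Lemma 9 provides a finitely supported $\nu$ with
$$
\int(A-f_\nu)^2/f_{G_1}\le\delta^2.
$$
Let $G$ be the probability measure made up of $\delta G_1$ restricted to $[1,r_1]$, a mass $\delta'>0$ at each support point of $\nu$, and the remaining mass at $1$. Choose $\delta'$ so small that $\int_{r\ne1}(r^2+r^{-2})\,dG\le C\delta$.

Write $\bar f=f_G$, and let $\|\cdot\|_\delta$ be the norm of $L^2(1/\bar f)$. The masses $\delta'$ make $\|A-f_\nu\|_\delta$ finite. By dominated convergence, its square is at most $2\delta$ for large $r_1$.

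Since $\int A=0$, replacing $\nu$ by $\nu-\nu((0,\infty))G$ does not increase this norm. So we may assume that $\nu$ has total mass zero and a bounded density with respect to $G$.

Choose $\beta\in C_c^\infty$ with $\int\beta f=0$ and $\|\beta-S^*\|_{L^2(f)}\le\delta$. By the Cauchy–Schwarz inequality, the part of $G$ away from $1$ contributes $O(\delta)$ to the squared norms of $\bar f'$ and $(\beta f)_G$. Hence, as $\delta\to0$,
$$
\|-\bar f'-f_\nu-S^*f\|_\delta\to0,\qquad\|(\beta f)_G-S^*f\|_\delta\to0,\qquad\|S^*f\|_\delta^2\to I^*(f).\tag{17}
$$

**A family of Markov chains.** In the rest of this proof, $Y_t$ is the infinite past and $u_t=D(\theta_0,Y_t)/v(H_t)$. Let $\tilde u_t$ be the projection of $u_t$ on a large ball, and let $\bar u$ be the mean of $u$ under $P$. Given $(H_t,Y_t)$, draw independently
$$
R_t\sim G-n^{-1/2}(\tau^\top\tilde u_t)\nu,\qquad\eta_t\sim f\{1-n^{-1/2}(\tau^\top\bar u)\beta\}.
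$$
These are probability laws for large $n$. Set
$$
X_t=g(\vartheta_n,Y_t)+v(H_t)R_t\eta_t,\qquad\zeta_t=\frac{X_t-g(\vartheta_0,Y_t)}{v(H_t)}.
$$
Draw $H_{t+1}$ from the kernel of $P$, using the cell of $\zeta_t$.

The law of $(X_t,H_{t+1})$ is Lipschitz in $Y_t$ in total variation, uniformly in $n$. This holds because $g$ and $\tilde u_t$ are Lipschitz in $Y_t$, the densities are bounded with integrable derivatives, and there are finitely many cells.

If two chains started at $(H,y)$ and $(H,y')$ have produced the same $X$'s and $H$'s so far, their pasts differ by $\rho^{t-1}\|y-y'\|$. Successive maximal couplings therefore show that the expectation of $T_n$ is Lipschitz in the initial past, uniformly in $n$.

In particular, the chains are Feller. The errors $v(H_t)R_t\eta_t$ have uniformly bounded second moments, and the filter is stable. So the Krylov–Bogolyubov construction gives stationary versions, which are tight uniformly in $n$. Their errors define bounded models $P_{n,\tau}$ with volatility $v(H_t)R_t$.

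For $\tau=0$, the chain $H_t$ is autonomous and satisfies Doeblin's condition. Its stationary version is therefore unique and ergodic. It does not depend on $n$, and we call the corresponding model $P^\delta$.

For fixed $\tau$, the kernels converge to the null kernel uniformly on bounded sets. By uniqueness, the stationary laws converge weakly, and $P_{n,\tau}\to P^\delta$. Also $P^\delta\to P$ as $\delta\to0$, since $R_t$ and $1/R_t$ tend to $1$ in $L^2$.

Thus (16) applies to $P^\delta$ and $P_{n,\tau}$ when $\delta$ is small and $n$ is large. By the Lipschitz property, we may start all the chains from the stationary null law while changing the rejection probabilities by $o(1)$.

**The limit experiment.** Reveal $Y_1$ and all the $H_t$, but not the $R_t$. The likelihood ratio is then a product of ratios of conditional densities of $\zeta_t$. These densities form a family with three parameters: a shift, a coefficient of $\nu$ and a coefficient of $\beta$.

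This family is differentiable in quadratic mean, because the joint law of $(R_t,\zeta_t)$ is, and marginalization preserves the property (Le Cam and Yang, 1988). The shift is
$$
n^{-1/2}\tau^\top u_t+O\{n^{-1}(1+\|Y_t\|)\},
$$
and $E\|Y_t\|^2<\infty$. The ergodic theorem and Swensen (1985, Lemma 1) give local asymptotic normality, with score
$$
\frac{-u_t\bar f'(\zeta_t)-\tilde u_tf_\nu(\zeta_t)-\bar u\,(\beta f)_G(\zeta_t)}{\bar f(\zeta_t)}.
$$
Let $\mathcal I_\delta$ be the covariance matrix of this score. For each $\delta$, take the ball so large that $E|u_t-\tilde u_t|^2\|f_\nu\|_\delta^2\le\delta$. Then (17) gives $\mathcal I_\delta\to\mathcal I(P)$.

Along a subsequence, the rejection probabilities converge to those of a test in the Gaussian limit experiment (van der Vaart, 1998, Theorem 15.1). Hence $c\le\pi(\mathcal T,\alpha',\mathcal I_\delta)$. Letting $\delta\to0$ completes the proof. ∎

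**Proof of Theorem 3.** Consider finite sets $\mathcal T$ of rational vectors, rationals $\alpha',c\in(0,1)$, and integers $n_1$ large enough for the models to be defined. For each such choice, let $\mathcal E$ be the set of $P\in\mathcal M$ satisfying (16) for all $n\ge n_1$.

By Lemma 7, these countably many sets are closed, so their boundaries are nowhere dense. The continuity points of the semicontinuous map $P\mapsto I^*(f)$ form a dense $G_\delta$ set. Let $\mathcal G$ consist of the continuity points that lie in none of the boundaries. By Baire's theorem, $\mathcal G$ is a dense $G_\delta$ set.

Take $P\in\mathcal G$ with $\limsup_nE_{P,0}T_n\le\alpha$. Take rationals $\alpha'>\alpha$ and $c<\min_{\tau\in\mathcal T}\liminf_nE_{P,\tau}T_n$. Then $P$ belongs to some $\mathcal E$, and hence to its interior. By Lemmas 7 and 8, (16) extends to a neighbourhood of $P$ in $\overline{\mathcal M}$.

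This neighbourhood contains finite-state models $P_j\to P$ with nondegenerate densities. Each $P_j$ is a limit of members of $\mathcal M$ with the same density, and $P$ is a continuity point of $I^*$. So $\mathcal I(P_j)\to\mathcal I(P)$, which is positive definite by Lemma 1. Apply Lemma 10 to $P_j$, and let $j\to\infty$ and $\alpha'\downarrow\alpha$. We obtain
$$
\min_{\tau\in\mathcal T}\liminf_nE_{P,\tau}T_n\le\pi(\mathcal T,\alpha,\mathcal I(P)).\tag{18}
$$

In the Gaussian experiment, let $\tau_1$ be the minimizer in the definition of $\kappa(\tau_2)$. Let $\tau_2$ have the invariant distribution on the ellipsoid $\kappa(\tau_2)=k$. The Neyman–Pearson test of $\tau=0$ against this mixture is the chi-squared test, and its power is the right-hand side of (6).

This Gaussian mixture can be approximated in total variation by mixtures over finitely many rational $\tau$ with $\kappa(\tau_2)>k$. Applying (18) to their supports proves (6). ∎

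## References

Box, G. E. P. and Pierce, D. A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. *J. Amer. Statist. Assoc.* 65, 1509–1526.

Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statist. Probab. Lett.* 29, 107–115.

Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997). Adaptive estimation in time-series models. *Ann. Statist.* 25, 786–817.

Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* 5.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hedenmalm, H. (1985). On the primary ideal structure at infinity for analytic Beurling algebras. *Ark. Mat.* 23, 129–158.

Hidalgo, J. (1992). Adaptive estimation in time series regression models with heteroskedasticity of unknown form. *Econometric Theory* 8, 161–187.

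Korenblum, B. I. (1958). A generalization of Wiener's Tauberian theorem and harmonic analysis of rapidly increasing functions. *Trudy Moskov. Mat. Obshch.* 7, 121–148.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Ann. Statist.* 15, 112–133.

Kuersteiner, G. M. (2002). Efficient IV estimation for autoregressive models with conditional heteroskedasticity. *Econometric Theory* 18, 547–583.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16, 483–520.

Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. *J. R. Stat. Soc. B* 67, 381–393.

Ling, S. (2007). Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. *J. Econometrics* 140, 849–873.

Liu, X., Fan, D., Zhang, X. and Liu, C. C. (2022). Empirical likelihood-based portmanteau tests for autoregressive moving average models with possible infinite variance innovation. arXiv:2209.09704.

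Ljung, G. M. and Box, G. E. P. (1978). On a measure of lack of fit in time series models. *Biometrika* 65, 297–303.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

Nyman, B. (1950). *On the One-Dimensional Translation Group and Semi-Group in Certain Function Spaces*. Thesis, Uppsala University.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall.

Qiao, M. and Valiant, G. (2019). A theory of selective prediction. *Proceedings of the Conference on Learning Theory*.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* 22, 300–325.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

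Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55, 875–891.

Swensen, A. R. (1985). The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. *J. Multivariate Anal.* 16, 54–70.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xu, K.-L. and Phillips, P. C. B. (2008). Adaptive estimation of autoregressive models with time-varying variances. *J. Econometrics* 142, 265–280.

Zhu, K. (2016). Bootstrapping the portmanteau tests in weak auto-regressive moving average models. *J. R. Stat. Soc. B* 78, 463–485.

Zhu, K. (2019). Statistical inference for autoregressive models under heteroscedasticity of unknown form. *Ann. Statist.* 47, 3185–3215.

Zhu, K. and Ling, S. (2011). Global self-weighted and local quasi-maximum exponential likelihood estimators for ARMA–GARCH/IGARCH models. *Ann. Statist.* 39, 2131–2163.

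Zhu, K. and Ling, S. (2015). LADE-based inference for ARMA models with unspecified and heavy-tailed heteroscedastic noises. *J. Amer. Statist. Assoc.* 110, 784–794.
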